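# Generic consensus and robust disagreement in finite games with informational externalities

Claude

*Autonomous unpublished manuscript*

**Abstract**

Players with a common prior and a common payoff function receive one private signal each. They then repeatedly choose actions and observe their neighbors' actions in a strongly connected network. Parameters, signals and actions lie in finite sets. Rosenberg, Solan and Vieille (2009) left open whether forward-looking players end up playing the same action in generic games. We prove that, for every positive discount factor, this holds in all equilibria if and only if the network is complete. On the complete network we bound the expected number of stages of disagreement in generic games. On every other network we construct an open set of games having a sequential equilibrium in which, with positive probability, disagreement lasts forever. We also exhibit an open set of two-state environments with conditionally independent signals, and arbitrarily large trees of degree at most three, in which some sequential equilibrium splits society into opposing camps.

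*JEL classification:* C72; C73; D83; D85

## 1. Introduction

Can people who want the same thing, share a prior, and watch one another for a long time keep acting differently? The theory of rational social learning answers that they can do so only if some of them are exactly indifferent. Gale and Kariv (2003) reached this conclusion for myopic players in a network. Rosenberg, Solan and Vieille (2009), henceforth RSV, proved it for forward-looking players: every action that a player takes infinitely often is optimal, in the limit, for those who observe her.

Indifference is usually treated as a negligible exception. The examples of lasting disagreement in RSV, in Mueller-Frank (2013) and in Mossel et al. (2014) rely on ties that are built into the data of the game. For myopic players in a finite game this is unavoidable. Only finitely many posteriors can arise, and a small change in payoffs removes all ties. RSV (Section 4) considered it plausible that uniform behavior is also generic among non-myopic players. They also raised the possibility that their theorem generically extends to players who do not observe each other. To our knowledge, both questions have remained open.

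The difficulty is that a forward-looking player may randomize in order to influence what others later reveal. The posteriors she induces then move with the payoffs, and may follow a tie when the game is perturbed.

We settle both questions for finite games in which private signals arrive at the outset. There are three main findings.

1. On the complete network, in generic games, every equilibrium leads to consensus, whatever the discount factor $\delta$. The expected number of stages of disagreement is at most $C/(1-\delta)$, where $C$ depends only on the game.

2. On every other strongly connected network, and for every $\delta\in(0,1)$, there is an open set of games in which some sequential equilibrium fails to reach consensus with positive probability. Moreover, RSV's theorem on Nash equilibria does not extend generically to any pair of players that it does not already cover.

3. The failure can be large. For every $\delta\in(0,1)$ there is an open set of environments with two parameters, two actions and conditionally independent signals, and a family of trees of degree at most three, with the following property. In some sequential equilibrium, the probability of consensus is exponentially small in the size of the tree, and with high probability each action is strictly preferred by a positive fraction of society.

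All three findings turn on who can see a disagreement. If all actions are public, a lasting disagreement requires *every* player to be indifferent, whichever of her remaining possible signals she holds. We show that this makes zero a critical value of one of finitely many smooth functions, which do not depend on the equilibrium. By Sard's theorem, this is exceptional.

If one link is missing, a player can keep some private information and never learn that others are tied. Her randomization puts them exactly on a threshold. Their randomization at the threshold determines how useful their actions are to her, and so keeps her willing to randomize. These are two equations in two unknowns, and their solution survives perturbations of the game.

Our negative results assert that *some* equilibrium exhibits disagreement. The games we construct also have an equilibrium in which nobody reveals anything and all agree. The constructions for general networks use players without private information, although we give a three-player example in which everyone is informed.

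Section 2 contains the model and the statements. Section 3 relates them to earlier work. Section 4 explains the mechanism through examples, and Section 5 contains the proofs.

## 2. Model and main results

### 2.1. Setup

The set of players $I$, the set of parameters $\Omega$, the common action set $A$ and the signal sets $S^i$ are finite, with $|I|,|A|\geq2$. Write $S=\prod_iS^i$. A *game* is a pair $(\mathbf P,u)$, where $\mathbf P$ is a distribution on $\Omega\times S$ and $u:\Omega\times A\to\mathbf R$. We set $\|u\|=\max u-\min u$.

The network is a directed graph $G$ on $I$, with an edge $i\to j$ when $i$ observes $j$. **All networks are assumed strongly connected.** A network is *complete* if everyone observes everyone else, and *undirected* if observation is always mutual.

The pair $(\omega,s)$ is drawn once from $\mathbf P$, and player $i$ learns $s^i$. She is *uninformed* if $S^i$ is a singleton. At each stage $n\geq1$ she chooses $a^i_n\in A$, and then sees the actions of the players she observes. She receives no other information. Her payoff is $(1-\delta)\sum_n\delta^{n-1}u(\omega,a_n^i)$, where $\delta\in[0,1)$.

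A property is *generic* if, for every choice of $\Omega$, $A$ and $(S^i)$, it holds outside a closed set of games of Lebesgue measure zero.

A game is *binary* if $\Omega=A=\{0,1\}$. It is *canonical* if, in addition, $\mathbf P$ has full support, signals are independent given $\omega$, and action $\omega$ is strictly best at $\omega$. In a binary game we write, for any event $E$,
$$\nu(E)=\mathbf E\big[1_E\,(u(\omega,1)-u(\omega,0))\big].$$
The sign of $\nu(E)$ determines the preferred action given $E$. In binary games we measure all payoffs relative to playing $0$ forever.

### 2.2. Information and strategies

Players use behavior strategies. An *equilibrium* is a Nash equilibrium if $\delta>0$, and a profile that is myopically optimal at every stage if $\delta=0$. Sequential equilibrium is defined as in Kreps and Wilson (1982), with convergence required at each information set.

Let $\mathcal H^i_n$ be the information of player $i$ when she chooses $a_n^i$. Let $q^i_n$ be her belief on $\Omega$, and $q^i_\infty$ its limit. For a belief $q$, let $u(q,a)$ be the expected payoff of $a$, let $u_*(q)=\max_au(q,a)$, and let $BR(q)$ be the set of maximizers. The set of actions that $i$ plays infinitely often is $A^i_*$.

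Our model is a special case of RSV's. Their Proposition 2.1 and Theorem 2.3 state that in every equilibrium, almost surely,
$$A_*^j\subseteq BR(q^i_\infty)\qquad\text{whenever } j=i\text{ or } i \text{ observes } j.\tag{1}$$

Stage $n$ is *unsettled* if the $2|I|$ actions played at stages $n$ and $n+1$ are not all equal. The players *reach consensus* if only finitely many stages are unsettled, that is, if they all eventually repeat one and the same action.

### 2.3. Main results

We begin with the known benchmark; see Ménager (2006) and Section 4 of RSV.

**Proposition 2.1.** *On every network, in generic games, consensus is reached almost surely in every pure equilibrium, and in every equilibrium if $\delta=0$.*

On the complete network the restriction to pure strategies can be dropped.

**Theorem 2.2.** *There is a number $\gamma=\gamma(\mathbf P,u)\geq0$ with the following properties.*

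*(a) Generically $\gamma>0$. Moreover, for every $\mathbf P$, one has $\gamma>0$ for all $u$ outside a closed null set.*

*(b) If $G$ is complete and $\gamma>0$, then for every $\delta\in[0,1)$ and every equilibrium,*
$$\mathbf E[\text{number of unsettled stages}]\leq\frac{3|I|^2\,\|u\|}{\gamma\,(1-\delta)}.$$
*In particular, consensus is reached almost surely.*

Signals may be arbitrarily correlated, and the exceptional set of games is the same for all discount factors.

The next theorem shows that a single missing link reverses the conclusion. For distinct players $i,j$ in a binary game, say that *$j$ dissents from $i$* if $A^j_*=\{1\}$, if $A_*^k=\{0\}$ for all $k\neq j$, and if $BR(q^i_\infty)=\{0\}$. On this event consensus fails, and player $i$ regards the limit action of $j$ as strictly inferior.

**Theorem 2.3.** *Suppose that $i$ does not observe $j\neq i$. Consider binary games in which $i$ and $j$ have three signals each and the other players are uninformed.*

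*(a) For every $\delta\in(0,1)$ there is an open set of such games, containing a canonical game, each of which has an equilibrium in which $j$ dissents from $i$ with positive probability.*

*(b) For all $\delta_0,\varepsilon\in(0,1)$ there is a nonempty open set of such games, not required to be canonical, each of which has, for every $\delta\in[\delta_0,1)$, an equilibrium in which $j$ dissents from $i$ with probability at least $1-\varepsilon$.*

*(c) These equilibria are sequential if $j$ observes $i$, or if $G$ is undirected and $i$ and $j$ have a common neighbor.*

Openness refers to arbitrary perturbations of the payoffs and of the joint law of the parameter and the signals.

An incomplete network either has a one-way link, or is undirected and has two non-adjacent players with a common neighbor. It therefore contains a pair as in (c), and we obtain the following characterization.

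**Corollary 2.4.** *Fix a network $G$ and $\delta\in(0,1)$. The property "every equilibrium reaches consensus almost surely" is generic if and only if $G$ is complete. The same holds for sequential equilibria.*

In Theorem 2.3 there is one dissenter, and she is indifferent. We next show that large groups can hold strictly opposed views.

Let $\Gamma$ be a finite connected undirected graph, and build an undirected network $G(\Gamma)$ as follows. Replace each vertex $c$ by a *cell*, which is a path of four players $1_c-2_c-3_c-4_c$. For each edge $cc'$, join $4_c$ to $4_{c'}$ by a path through two new *border players*. If $\Gamma$ is a path, then $G(\Gamma)$ is a tree of degree at most three.

An *environment* specifies a prior on $\{0,1\}$, a payoff function, and conditional laws for three signals, which take three, two and two values respectively. In each cell, players $1_c,2_c,3_c$ receive signals with these laws. All other players are uninformed, and the resulting game is required to be canonical.

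**Theorem 2.5.** *For every $\delta\in(0,1)$ there is a nonempty open set of environments, for each of which there are $0<\beta_0<\beta_1<1$ with the following property. For every $\Gamma$, the game on $G(\Gamma)$ has a sequential equilibrium in which, almost surely, all actions are constant from stage 5 on, and:*

*(a) the limit action $d_c$ of player $1_c$ is the only optimal action under her limit belief;*

*(b) given $\omega$, the variables $d_c$ are independent, and each equals $1$ with probability $\beta_\omega$.*

The probability of consensus thus decays exponentially in the number of cells. When $\Gamma$ is a long path, with high probability each action is strictly preferred by a fraction of the players that is bounded away from zero. An outsider who saw all the $d_c$ would nearly learn $\omega$, yet the accuracy of each $d_c$ does not improve as society grows.

One generic restriction does hold on every network: a specified lasting disagreement never becomes common knowledge at a finite stage.

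**Proposition 2.6.** *For every $\mathbf P$ and almost every $u$, the following holds for every network, discount factor and equilibrium. Let $n$ be a stage, $i,j$ players, and $a\neq b$ actions. There is no event of positive probability that belongs to $\mathcal H^k_n$ for all $k$, and on which, almost surely, $a\in A^i_*$ and $b\in A_*^j$.*

## 3. Applications and related literature

### 3.1. Social networks

Mossel et al. (2015, Theorem 5.1) strengthen (1) for two parameters, two actions and conditionally i.i.d. signals with non-atomic private beliefs. In that setting all players have the same set of limit actions. They use this to prove learning in large undirected networks of bounded degree. Our signals are finite and differ across players, so there is no conflict. Theorems 2.3 and 2.5 show that, for such signals, genericity does not guarantee agreement.

Mossel et al. (2014, Example A.1) show that ties can stop information from travelling along a line of myopic players. Our border players block information in the same way. What is new is that their ties are produced by equilibrium behavior. If payoffs and signal laws are fixed and players are myopic, the proof of Proposition 2.1 gives consensus on every $G(\Gamma)$ for all but countably many priors.

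Jackson et al. (2026) obtain long-run disagreement among Bayesians from uncertainty about noise in messages. In our model actions are observed without error.

### 3.2. Strategic exchange of information

Rosenberg et al. (2013) study two players who care about independent parameters. Each takes costly actions in order to obtain information, and randomizations are adjusted to keep her willing to do so. Our equilibria use the same trade-off, among players who have the same payoff function. Theorem 2.2 shows that, with a common payoff function, two players are not enough for it to produce robust disagreement.

### 3.3. Getting to agreement

Theorem 2.2 and Proposition 2.6 belong to the line of work that begins with Aumann (1976) and Geanakoplos and Polemarchakis (1982). For example, let players publicly announce whether the probability of an event exceeds a threshold, as in Sebenius and Geanakoplos (1983). The proof of Theorem 2.2 shows that, for every finite information structure and almost every threshold, the announcements eventually agree even if players distort and randomize them to learn more.

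The closest predecessor of Theorem 2.2 is due to Mossel et al. (2020), who consider players who all know one another's actions. With two parameters, two actions and conditionally i.i.d. signals, they show that common indifference forces the pooled information to be tied as well, which a generic prior excludes. That implication fails for general information structures, so our proof takes a different route.

Sard's theorem is a standard tool for genericity in games (Harsanyi, 1973). The product form of posteriors under public communication is also standard. Aaronson (2005) bounds the time to approximate agreement by a telescoping argument related to ours.

## 4. Examples

The equilibrium claims in this section follow from Lemma 5.3. We often write intersections of events by juxtaposition, and identify a signal with the event that it is received.

### 4.1. Three informed players

Three players form an undirected line $1-2-3$, and $\delta=4/5$. The prior probability of $\omega=1$ is $1/5$. Action $0$ pays $0$, and action $1$ pays $2\omega-1$. Player 1 has signals $o,\ell,h$. Each player $k\in\{2,3\}$ has a high signal $H_k$ and a low signal $L_k$. Signals are conditionally independent, with the following laws.

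| | $o$ | $\ell$ | $h$ | $H_2$ | $H_3$ |
|---|---|---|---|---|---|
| $\omega=1$ | 0.10 | 0.20 | 0.70 | 0.75 | 0.60 |
| $\omega=0$ | 0.65 | 0.10 | 0.25 | 0.25 | 0.20 |

The resulting values of $5000\,\nu$ are:

| | $H_2H_3$ | $H_2L_3$ | $L_2H_3$ | $L_2L_3$ | total |
|---|---|---|---|---|---|
| $h$ | 265 | 10 | −45 | −530 | −300 |
| $\ell$ | 70 | −20 | −30 | −220 | −200 |
| $o$ | −85 | −490 | −375 | −1550 | −2500 |

No single signal makes action $1$ optimal. Playing it at stage 1 is therefore a costly message, which we call a *request*. Consider the following profile, which depends on three probabilities $p,x,y$.

**Stage 1.** Player 1 requests after $h$, requests with probability $p$ after $\ell$, and does not request after $o$. Let $F$ be the event that she is prescribed to request. Player 3 requests if her signal is high. Player 2 plays $0$.

**Stage 2.** Players 1 and 3 play $0$. Player 2 plays $0$ forever unless her signal is high and player 1 requested. If both conditions hold and player 3 requested, she plays $1$ forever. If both hold and player 3 did not request, she plays $1$ with probability $x$, and then repeats her stage-2 action.

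**From stage 3 on.** Player 1 plays $1$ if and only if she requested, her signal is not $o$, and player 2 played $1$ at stage 2. Player 3 plays $0$ if player 2 played $0$ at stage 2. Otherwise she plays $1$ if her signal is high. If it is low, she plays $1$ with probability $y$ at stage 3, and then repeats her stage-3 action.

Player 2 is willing to randomize if $10-20p=0$. Player 1 is willing to randomize after $\ell$ if
$$-200(1-\delta)+\delta^2(70-20x)=0.$$
Hence $p=1/2$ and $x=3/8$. With these values the profile is a sequential equilibrium for every $y\in[0,1]$.

Take $y=0$. With probability $0.036$, player 2 randomizes and chooses $1$. Player 1 follows her and strictly prefers to, because she cannot distinguish this event from $FH_2H_3$. Player 3 becomes exactly indifferent and keeps playing $0$. If the game is perturbed, $p$ and $x$ adjust, and the disagreement remains.

### 4.2. Strictly opposed preferences

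Attach an uninformed player 4 to player 3, and take $y\in(0,1)$. Player 4 plays $0$ in the first three stages, and afterwards repeats the stage-3 action of player 3. On the event that player 2 chooses $1$ and player 3 does not follow, player 1 strictly prefers $1$ forever, while player 4 strictly prefers $0$ forever.

### 4.3. Many cells

On $G(\Gamma)$, let every cell play as in Section 4.2. Each border player plays $0$ in the first four stages, and afterwards repeats the stage-4 action of the adjacent player $4_c$.

When two adjacent cells send different actions to their common border, both border players must be indifferent. This is a third equation, and the free probability $y$ is a third unknown. In Section 5.4 we choose signal laws for which it has a solution.

## 5. Proofs

### 5.1. Proofs of Proposition 2.1 and Theorem 2.2

**Proof of Proposition 2.1.** Exclude the closed null set of games in which $\mathbf E[1_E(u(\omega,a)-u(\omega,b))]=0$ for some nonempty $E\subseteq S$ and some $a\neq b$. In a pure equilibrium the play is a function of $s$. By induction on the stage, the same is true in every equilibrium when $\delta=0$. Each limit belief is therefore of the form $\mathbf P(\cdot\mid E)$ and has a unique optimal action. Consensus follows from (1). $\square$

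The next lemma is the main tool for the positive results. Let $X$ be a finite set, let $\pi:X\to(0,\infty)$, and for each $i\in I$ let $\kappa^i$ be a map defined on $X$. Let $\mathcal M$ be the set of probability distributions of the form
$$\mu(z)=\pi(z)\prod_i x^i(\kappa^i(z)),\qquad x^i\geq0 .$$
For $f:X\to\mathbf R$, define
$$g(\mu,f)=\sum_i\ \sum_{y\in\kappa^i(X)}\Big|\sum_{z:\,\kappa^i(z)=y}\mu(z)f(z)\Big| .$$

**Lemma 5.1.** *For every $f$ and almost every $c\in\mathbf R$, one has $\inf_{\mu\in\mathcal M}g(\mu,f+c)>0$.*

**Proof.** Suppose that the infimum is zero. By compactness, some sequence $\mu_t\in\mathcal M$ converges to a distribution $\mu$ with $g(\mu,f+c)=0$. Let $X'$ be the support of $\mu$.

For large $t$, the function $\log(\mu_t/\pi)$ is defined on $X'$. It lies in the linear space of functions on $X'$ of the form $\sum_i\xi^i(\kappa^i(z))$. This space is closed, so $\mu=\mu_{\xi_0}$ for some $\xi_0$, where $\mu_\xi$ denotes the distribution on $X'$ proportional to $\pi(z)\exp\sum_i\xi^i(\kappa^i(z))$.

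The function $\varphi_{X'}(\xi)=\sum_{z\in X'}\mu_\xi(z)f(z)$ is $C^\infty$, and
$$\frac{\partial\varphi_{X'}}{\partial\xi^i(y)}=\sum_{z\in X':\,\kappa^i(z)=y}\mu_\xi(z)\big(f(z)-\varphi_{X'}(\xi)\big).$$
All the inner sums in $g(\mu,f+c)$ vanish. Adding them over $y$ gives $\varphi_{X'}(\xi_0)=-c$. The formula above then gives $\nabla\varphi_{X'}(\xi_0)=0$.

Thus $-c$ is a critical value of one of the finitely many functions $\varphi_{X'}$. By Sard's theorem, these values form a null set. $\square$

**Proof of Theorem 2.2.** (a) Let $X$ be the support of the marginal of $\mathbf P$ on $S$, let $\pi$ be that marginal, and let $\kappa^i(s)=s^i$. Set
$$f_{ab}(s)=\mathbf E[u(\omega,a)-u(\omega,b)\mid s],\qquad \gamma_{ab}=\inf_{\mu\in\mathcal M}g(\mu,f_{ab}),\qquad\gamma=\min_{a\neq b}\gamma_{ab}.$$
For fixed $\mathbf P$, each $\gamma_{ab}$ is Lipschitz in $u$, so its zero set is closed. Adding a constant $c$ to $u(\cdot,a)$ adds $c$ to $f_{ab}$. By Lemma 5.1 and Fubini's theorem, the zero set is null.

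If $\mathbf P$ has full support, we may let each $x^i$ range over a simplex and normalize the product. The normalizing constant is positive on this compact set, so $\gamma$ is jointly continuous at $(\mathbf P,u)$. The games in which $\gamma=0$ or $\mathbf P$ lacks full support therefore form a closed null set.

(b) Fix an equilibrium. Let $v_n^i=\mathbf E[u_*(q^i_n)]$ and $w^i_n=\mathbf E[u(\omega,a^i_n)]\le v^i_n$.

*Step 1: the cost of experimentation.* The following bound is in the spirit of Rosenberg et al. (2010). Let $\bar w^i_n=(1-\delta)\sum_{t\geq0}\delta^tw^i_{n+t}$. From stage $n$ on, player $i$ could repeat an action in $BR(q_n^i)$. Hence $\bar w^i_n\geq v^i_n$, and
$$v^i_n-w_n^i\leq\bar w_n^i-w^i_n=\frac\delta{1-\delta}\big(\bar w^i_{n+1}-\bar w^i_n\big).$$
Summing over $n$ gives
$$\sum_{n\geq1}(v_n^i-w_n^i)\leq\frac{\delta\,\|u\|}{1-\delta}.\tag{2}$$

*Step 2: the players are never all close to indifference.* Let $\mathbf h$ be a history of actions through stage $n+1$ that has positive probability. As the network is complete, $\mathbf h$ is public. Its probability given $(\omega,s)$ is $\prod_ix^i(s^i)$, where $x^i(s^i)$ is the product of the probabilities of the moves of player $i$ along $\mathbf h$.

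Hence the law $\mu_{\mathbf h}$ of $s$ given $\mathbf h$ lies in $\mathcal M$, and $\omega$ is independent of $\mathbf h$ given $s$. For $a\neq b$ this yields
$$\sum_i\mathbf E\Big[\,\big|u(q^i_{n+2},a)-u(q^i_{n+2},b)\big|\ \Big|\ \mathbf h\Big]=g(\mu_{\mathbf h},f_{ab})\geq\gamma.\tag{3}$$

*Step 3: counting.* Let $R^i(a)=u_*(q^i_{n+2})-u(q^i_{n+2},a)\geq0$. Note that $R^i(a)+R^i(b)\geq|u(q^i_{n+2},a)-u(q^i_{n+2},b)|$.

If stage $n$ is unsettled, two distinct actions, determined by $\mathbf h$, occur at stages $n$ and $n+1$. By (3),
$$\gamma\,\mathbf P(n\text{ is unsettled})\leq\sum_{i,j}\sum_{t\in\{n,n+1\}}\mathbf E[R^i(a^j_t)].$$
Player $i$ knows $a^j_t$ at stage $n+2$, so $\mathbf E[R^i(a_t^j)]=v^i_{n+2}-w^j_t$. The right-hand side therefore equals
$$|I|\sum_i\Big[(v^i_{n+2}-v^i_n)+(v^i_{n+2}-v^i_{n+1})+(v^i_n-w^i_n)+(v^i_{n+1}-w^i_{n+1})\Big].$$
Sum over $n$. For each $i$, the first two terms telescope and contribute at most $3\|u\|$. By (2), the last two contribute at most $2\delta\|u\|/(1-\delta)$. Since $3+2\delta/(1-\delta)\leq3/(1-\delta)$, the bound follows. $\square$

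### 5.2. Beliefs off the equilibrium path

Both constructions use the same beliefs. Consider a binary game and a profile $\sigma$ whose randomizations are independent private coins, each used at a single stage. A *scenario* is a realization of all signals and coins that has positive probability.

A *slot* is a pair (player, stage). Number the players, and order the slots first by stage and then by player. A player *sees* her own slots and those of the players she observes.

To each private history we attach a set $Z$ of scenarios. Start with all scenarios compatible with the player's signal, and go through the slots she has seen, in order. At each such slot, every surviving scenario *predicts* an action. This is the action prescribed by $\sigma$ when the earlier seen slots contain the observed actions and the unseen slots follow $\sigma$. Discard the scenarios whose prediction is wrong, unless all are wrong, in which case discard none. The survivors form $Z$.

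**Lemma 5.2.** *The following beliefs are consistent with $\sigma$: the parameter and the scenario follow the prior conditioned on $Z$, and all unseen slots have followed $\sigma$.*

**Proof.** Reverse the prescribed action at the $t$-th slot with probability $\frac12\epsilon^{2^{-t}}$, independently across slots. This defines a completely mixed behavior profile, which converges to $\sigma$ at each information set as $\epsilon\to0$.

Fix a private history. The past play is determined by a scenario and by the finite set $E$ of reversed slots. The probability of such a pair is asymptotic to the probability of the scenario times $2^{-|E|}\epsilon^{\sum_{t\in E}2^{-t}}$. Distinct sets $E$ have distinct exponents, and these are ordered lexicographically. The limit belief is therefore concentrated on the lexicographically least $E$ that is compatible with the history, and on the scenarios that are compatible with this $E$.

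This set can be found slot by slot, because any explanation of the earlier observations can be completed by reversing later seen slots. No unseen slot is reversed. A seen slot is reversed exactly when no surviving scenario predicts the observed action. The remaining scenarios are those in $Z$. $\square$

With consistent beliefs, it suffices to exclude one-shot deviations. Hendon et al. (1996) prove this for finite games. Their backward induction covers deviations of finite length here, and discounting covers the rest.

### 5.3. Proof of Theorem 2.3

Denote the signal of $i$ by $s\in\{o,\ell,h\}$ and the signal of $j$ by $r\in\{1,2,3\}$. Let $U(s,r)$ be the value of $\nu$ on the corresponding event, and let $U(s)=\sum_rU(s,r)$.

Let $i=k_1,k_2,\dots,k_K,j$ be a shortest sequence in which each player observes the preceding one. Let $d(k)$ be the length of a shortest directed path from $k$ to $j$. Set
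$$\tau_k=K+1+d(k),\qquad m=\tau_i-1,\qquad\lambda=(1-\delta)/\delta^m.$$
Consider the full-support games that satisfy:

- **A1.** $U(h,2)>0>U(h,2)+U(\ell,2)$.
- **A2.** $U(\ell)<0$ and $U(\ell,3)+U(\ell,2)<\lambda|U(\ell)|<U(\ell,3)$.
- **A3.** $U(h)<0$ and $\lambda|U(h)|<U(h,3)$.
- **A4.** $U(o,r)<-|U(\ell,r)|-|U(h,r)|$ for every $r$.

These games form an open set. We first construct the equilibrium in each of them, and then show that the set contains the required games.

*Step 1: the two probabilities.* By A1 and A2 there are $p,x\in(0,1)$ such that
$$U(h,2)+pU(\ell,2)=0,\qquad\lambda U(\ell)+U(\ell,3)+xU(\ell,2)=0.$$
Give $i$ a coin that succeeds with probability $p$, and $j$ a coin that succeeds with probability $x$. Let $F$ be the event that either $s=h$, or $s=\ell$ and the coin of $i$ succeeds. Let $Y$ be the event that either $r=3$, or $r=2$ and the coin of $j$ succeeds. Let $W=\{r=2\}\setminus Y$ and $N=\{r=1\}$.

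By A1–A3,
$$\lambda\nu(\ell)+\nu(\ell Y)=0,\qquad\lambda\nu(h)+\nu(hY)>0,\qquad\lambda\nu(F)+\nu(FY)>0.\tag{4}$$
Since $\nu(\ell)$, $\nu(h)$ and $\nu(F)$ are negative, it follows that
$$\nu(sY)>0>\nu(sY^c)\ \ (s=\ell,h),\qquad\nu(FY)>0=\nu(FW)>\nu(FN).\tag{5}$$
By A4, for each value of $r$, the measure $\nu$ is negative on $\{r\}$, on $o\cap\{r\}$ and on $F^c\cap\{r\}$. In particular, among the six *atoms* obtained by intersecting $F$ or $F^c$ with $Y$, $W$ or $N$, only $FY$ has positive $\nu$.

*Step 2: the profile.* Call $(k_t,t)$, for $1\le t\le K$, the *request slots*, and call $(k,\tau_k)$ the *answer slot* of $k$. The *parent* of $k\neq j$ is the lowest-numbered player $k'$ whom $k$ observes and for whom $d(k')=d(k)-1$. The following rules apply at all histories.

- Player $i$ plays $1$ in her request slot exactly on $F$. For $t\geq2$, player $k_t$ copies the preceding request slot into her own.
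- In all her other slots before stage $\tau_k$, player $k$ plays $0$.
- If the last request slot contains $0$, player $j$ plays $0$ forever. Otherwise she plays $1$ in her answer slot exactly on $Y$, and at all later stages she plays $1$ exactly when $r\neq1$.
- From stage $\tau_k$ on, a player $k\neq j$ plays $1$ if and only if her parent's answer slot and all the request slots she sees contain $1$. For $k=i$ we also require $s\neq o$.

On the path, every $k\neq j$ eventually plays $1$ on $FY$ and $0$ elsewhere. On $FW$, player $j$ eventually plays $1$, while the belief of $i$ is conditioned on $sY^c$. By (5), $j$ dissents from $i$ on $FW$.

*Step 3: Nash equilibrium.* Fix a deviating player. We may assume that her deviation is pure. Three facts limit what she can learn.

- If $i$ conforms, her actions depend on her signal only through $F$.
- If $j$ conforms, her actions do not depend on her signal before stage $K+1$, and later depend on it only through $Y,W,N$. Other conforming players react only to her answer slot.
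- Information crosses at most one link per stage.

Player $j$ therefore knows only $r$ before stage $K+1$, and at most $r$ and $1_F$ afterwards. Her prescribed actions are optimal given this information, so she cannot gain.

Player $i$ gets at most $0$ when $s=o$. If she does not request, she learns nothing and again gets at most $0$. If she requests with $s\in\{\ell,h\}$, she learns nothing before stage $\tau_i$, and at most $1_Y$ afterwards. By (5), her best payoff on $s$ is then
$$(1-\delta)\nu(s)+\delta^m\nu(sY),$$
and the prescribed continuation attains it. By (4), she is indifferent about requesting after $\ell$, and strictly prefers to request after $h$.

An uninformed player $k$ knows at most $1_F$ before stage $\tau_k$, and at most the atom afterwards. Her stage payoff is thus at most $0$ before $\tau_k$, and at most $\nu(FY)$ from then on. If she has no request slot, the profile attains these bounds.

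Finally, let $k=k_t$ with $t\geq2$. On $F^c$ she gets at most $0$. If she withholds the request on $F$, she learns nothing about $r$ and gets at most $0$. If she forwards it, she gets at most her prescribed payoff
$$(1-\delta)\delta^{t-1}\nu(F)+\delta^{\tau_k-1}\nu(FY).$$
Since $d(k_t)\leq t-1+d(i)$, this is at least $\delta^{t-1+m}[\lambda\nu(F)+\nu(FY)]$, which is positive by (4).

*Step 4: sequential equilibrium.* Under the assumption of (c), either $K=1$, or $K=2$ and $G$ is undirected. Use the beliefs of Lemma 5.2.

At the request slot of $i$, Step 3 applies directly. At that of $k_2$, the set $Z$ is $F$ or $F^c$. Everyone ignores the other stage-1 slots, so Step 3 applies again.

A one-shot deviation at any other slot does not affect the deviator's own later actions. It therefore suffices to check that the prescribed action agrees with the sign of $\nu(Z)$. Below we omit conditioning on a player's own coin, which does not affect that sign.

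For an uninformed player, $Z$ is a union of atoms, and there are three cases.

- The first request slot she has seen contains $0$. Then $Z\subseteq F^c$, and she plays $0$.
- She has seen two request slots, containing $1$ and then $0$. Then $j$ is predicted to play $0$ forever, so $Z=F$, and she plays $0$.
- All request slots she has seen, if any, contain $1$. Her parent's answer slot is the first answer slot she sees. Before it, $Z$ is $F$ or the whole space, and she plays $0$. That slot is predicted to contain $1$ exactly on $FY$. If it does, then $Z=FY$ from then on, and she plays $1$. If not, $Z$ is disjoint from $FY$, and she plays $0$.

In each case her action is optimal by Step 1.

For player $j$, the set $Z$ is $\{r\}$ before stage $K+1$, and is $F\cap\{r\}$ or $F^c\cap\{r\}$ afterwards. Her actions are optimal by Step 1.

Player $i$ sees all request slots. If they all contain $1$, then $Z=\{s\}$ before $\tau_i$, and $Z$ is $sY$ or $sY^c$ afterwards, according to her parent's answer slot. If the last request slot contains $0$, then $Z=\{s\}$ forever.

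The remaining case is that $K=2$, her own request slot contains $0$, and that of $k_2$ contains $1$. As $G$ is undirected, everyone she observes has seen her $0$ and is predicted to play $0$ from then on. So again $Z=\{s\}$ forever. In all cases her actions are optimal by Step 1.

*Step 5: games for (a).* Let $u(\omega,a)=a(2\omega-1)$. Choose successively
$$c\in\Big(0,\frac1\lambda\Big),\qquad\alpha_0\in\Big(\frac{1-\lambda c}{1+c},\,1-\lambda c\Big),\qquad\alpha_1\in(\lambda c,\,1-\alpha_0),$$
and then $c'\in(0,c)$ with $(1+c')\alpha_0<1-\alpha_1$.

Let $r$ be independent of $s$ given $\omega$, with law $(0,1-\alpha_1,\alpha_1)$ if $\omega=1$ and $(1-\alpha_0,\alpha_0,0)$ if $\omega=0$. Give the pairs $(\omega,s)=(1,\ell),(0,\ell),(1,h),(0,h)$ the weights $1,\ 1+c,\ t,\ t(1+c')$. Up to normalization,
$$U(\ell)=-c,\qquad U(\ell,2)=1-\alpha_1-(1+c)\alpha_0,\qquad U(\ell,3)=\alpha_1.$$
The values for $h$ are obtained by replacing $c$ with $c'$ and multiplying by $t$. Thus A2 and A3 hold, and A1 holds for small $t>0$.

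Perturb the two laws of $r$ to full support, preserving A1–A3. Give $(1,o)$ weight $1$, give $(0,o)$ a weight large enough for A4, and normalize. The resulting game is canonical.

*Step 6: games for (b).* Keep the same $u$. Take $M>2/\varepsilon$ and $0<\eta<\delta_0^m$, and let $\tilde U$ have the rows
$$h:\ (-2-\eta,\,1,\,1),\qquad\ell:\ (M-1-\eta,\,-M,\,1),\qquad o:\ (-3M,-3M,-3M).$$
Choose a full-support law $Q$ of $(s,r)$ with $Q(h,2)>1-\varepsilon/2$. For small $t>0$, set
$$\mathbf P(\omega,s,r)=\tfrac12\big[Q(s,r)+(2\omega-1)\,t\,\tilde U(s,r)\big].$$
Then $U=t\tilde U$.

Throughout a neighborhood of this game, A1 and A4 hold, $U(\ell,3)+U(\ell,2)<0$, and $0<-\delta_0^{-m}U(s)<U(s,3)$ for $s=\ell,h$. So A1–A4 hold there for every $\delta\in[\delta_0,1)$.

After shrinking the neighborhood, we also have $x<U(\ell,3)/|U(\ell,2)|<\varepsilon/2$ and $\mathbf P(h,2)>1-\varepsilon/2$. Hence $FW$ has probability at least $\mathbf P(h,2)(1-x)>1-\varepsilon$. $\square$

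### 5.4. Proof of Theorem 2.5

We use the profile and the notation of Section 4, and now set $\lambda=(1-\delta)/\delta^2$. Let $Y$ be the event that $H_2$ occurs and that either $H_3$ occurs or the coin of player 2 succeeds. Consider the following conditions on a full-support game and on $p,x\in(0,1)$.

- **B1.** $\nu(FH_2L_3)=0$ and $\nu(hH_2L_3)>0$.
- **B2.** $\lambda\nu(\ell)+\nu(\ell Y)=0$.
- **B3.** $\nu$ is negative on each individual signal of players 1, 2 and 3.
- **B4.** $\nu(FH_2H_3)>0$. Of the eight atoms generated by $F,H_2,H_3$, the six outside $FH_2$ have $\nu<0$. So do the four signal profiles in which player 1 has $o$.
- **B5.** $\lambda\nu(h)+\nu(hH_2H_3)>0$ and $\lambda\nu(H_3)+(1-x)\nu(FH_2H_3)>0$.

The equality in B1 is linear in $p$, and B2 is linear in $x$. Both have slope $\nu(\ell H_2L_3)$, which is negative by B1. So $p$ and $x$ vary continuously with the game, and the games that admit such $p,x$ form an open set. The second table in Section 4.1 shows that the game considered there belongs to this set.

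Let $V$ be the event that player 3 plays $1$ at stage 3 on the path. Its probability given $\omega$ is $e_\omega(xy)$, where
$$e_\omega(z)=\mathbf P(FH_2H_3\mid\omega)+z\,\mathbf P(FH_2L_3\mid\omega).$$
For distinct cells $c,c'$, conditional independence gives $\nu(V_c\setminus V_{c'})=\Phi(xy)$, where
$$\Phi(z)=\sum_\omega\mathbf P(\omega)\big(u(\omega,1)-u(\omega,0)\big)\,e_\omega(z)\big(1-e_\omega(z)\big).$$

**Lemma 5.3.** *Under B1–B5, the profile of Section 4 is a sequential equilibrium on the three-player line for $y\in[0,1]$, on the four-player line for $y\in(0,1]$, and on every $G(\Gamma)$ if $y\in(0,1]$ and $\Phi(xy)=0$.*

**Proof.** Use the beliefs of Lemma 5.2. We first check that all prescribed actions other than the stage-1 actions of players 1 and 3 are myopically optimal. As before, we omit conditioning on coins when it does not affect the sign of $\nu(Z)$.

*Player 1.* At stage 2, and forever if she did not request, $Z=\{s\}$, where $s$ is her signal. If she requested, then from stage 3 on $Z$ is $sY$ or $sY^c$, according to the stage-2 action of player 2. For $s=\ell,h$, conditions B1, B2, B3 and B5 give $\nu(sY)>0>\nu(sY^c)$. For $s=o$, both values are negative by B4.

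*Player 2.* At stage 1, apply B3. From stage 2 on, $Z$ is the atom indicated by her signal and the stage-1 actions of her neighbors. Apply B1 and B4.

*Player 3.* Let $T\in\{H_3,L_3\}$ be her signal. At stage 2, $Z=T$. If player 2 plays $1$ at stage 2, then $Z=FH_2T$ afterwards. Here $\nu$ is positive for $T=H_3$ and zero for $T=L_3$. If player 2 plays $0$, then $\nu(Z)$ is $\nu(T)$ minus a nonnegative multiple of $\nu(FH_2T)$, and so is negative. All this holds whether or not player 3 requested.

*Player 4.* At stage 1 she holds the prior, under which $0$ is optimal by B3. She infers $T$ from the stage-1 action of player 3. From stage 4 on, $Z$ is $VT$ or $T\setminus V$, according to the stage-3 action of player 3. Both sets are nonempty because $y>0$, and $\nu(VT)\geq0>\nu(T\setminus V)$. She learns nothing from the border players, whose predicted actions depend only on her own.

*Border players.* A border player next to $4_c$ holds the prior through stage 4. At stage 5, $Z$ is $V_c$ or its complement, and $\nu$ is positive on the first and negative on the second. From stage 6 on, she also conditions on $V_{c'}$ or its complement, where $c'$ is the cell across the border. If the two cells differ, then $\nu(Z)=\Phi(xy)=0$. If they agree, $\nu(Z)$ consequently has the same value as at stage 5. Her action remains optimal in both cases.

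A one-shot deviation at one of these slots changes the deviator's own later actions only when she is player 2 or player 3 and is about to randomize. She is then indifferent between the two constant continuations. So none of these deviations is profitable.

It remains to check the requests. Player 1 gets $0$ without a request. With a request she gets $(1-\delta)\nu(o)<0$ on $o$, and $\delta^2[\lambda\nu(s)+\nu(sY)]$ on $s=\ell,h$. The latter is zero for $\ell$ by B2, and positive for $h$ by B1 and B5.

Player 3's gain from requesting is $\delta^2[\lambda\nu(H_3)+(1-x)\nu(FH_2H_3)]>0$ on $H_3$, and $(1-\delta)\nu(L_3)<0$ on $L_3$. $\square$

**Proof of Theorem 2.5.** It suffices to find one environment that satisfies B1–B5 and
$$\Phi(0)>0>\Phi(x).\tag{6}$$
Indeed, these conditions then hold in a neighborhood. Throughout it, the intermediate value theorem gives $y\in(0,1)$ with $\Phi(xy)=0$, so Lemma 5.3 applies to every $\Gamma$.

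In that equilibrium, $d_c=1$ exactly on the event $FY$ of cell $c$. The preference of player $1_c$ is strict, by the proof of the lemma. Part (b) holds with $\beta_\omega=\mathbf P(FY\mid\omega)\in(0,1)$. Finally, $\beta_1>\beta_0$ because $\nu$ is positive on $FY$ and negative on the whole space.

To find the environment, take $u(\omega,a)=a(2\omega-1)$ and $p=x=1/2$. Let the prior odds of $\omega=1$ be $\rho=(1-\eta)/2$. We first specify the law of $F$, and split it into signals afterwards.

| | $F$ | $H_2$ | $H_3$ |
|---|---|---|---|
| $\omega=1$ | $20/21$ | $9/10$ | $1/2$ |
| $\omega=0$ | $10/21$ | $3(1-\eta)/5$ | $1/4$ |

The posterior odds are $1-\eta$ given $F$, $1-\eta$ given $H_3$, and $3/4$ given $H_2$. They are exactly $1$ given $FH_2L_3$, and $3$ given $FH_2H_3$. At $\eta=0$ they are at most $1/2$ on each of the six other atoms.

At $\eta=0$ we also have $e_1(z)=3(1+z)/7$ and $e_0(z)=(1+3z)/14$. Up to a common positive factor,
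$$\Phi(0)=\frac{24-13}{196}>0,\qquad\Phi(1/2)=\frac{90-115}{784}<0.$$

Both $\nu(F)$ and $\nu(H_3)$ tend to zero with $\eta$. We can therefore fix $\eta>0$ so small that (6) holds, the six atoms have negative $\nu$, and
$$\lambda\nu(F)+\nu(FH_2H_3)>0,\qquad\lambda\nu(H_3)+\tfrac12\nu(FH_2H_3)>0.\tag{7}$$

For small $t>0$, define the signal of player 1 by
$$\mathbf P(\ell\mid1)=t\,[\lambda+\mathbf P(Y\mid0)],\qquad\mathbf P(\ell\mid0)=t\rho\,[\lambda+\mathbf P(Y\mid1)],$$
$$\mathbf P(h\mid\omega)=\mathbf P(F\mid\omega)-\tfrac12\mathbf P(\ell\mid\omega),\qquad\mathbf P(o\mid\omega)=\mathbf P(F^c\mid\omega)-\tfrac12\mathbf P(\ell\mid\omega).$$
With $p=1/2$, this gives $F$ the specified law.

For an event $E$ determined by the signal and coin of player 1, the quantity $\lambda\nu(E)+\nu(EY)$ is a positive multiple of
$$\rho\,\mathbf P(E\mid1)[\lambda+\mathbf P(Y\mid1)]-\mathbf P(E\mid0)[\lambda+\mathbf P(Y\mid0)].$$
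This vanishes for $E=\ell$, which is B2. It is positive for $E=F$, by (7) and because $\nu(FY)=\nu(FH_2H_3)$.

So $\ell$ has a smaller likelihood ratio than $F$, and hence $h$ has a larger one. This gives $\nu(\ell)<0$ and $\nu(hH_2L_3)>0$. As $t\to0$, the conditional probabilities of $h$ and $o$ converge to those of $F$ and $F^c$. The remaining strict inequalities in B3–B5 therefore hold for small $t$. $\square$

### 5.5. Proof of Proposition 2.6

Suppose that $E$ is such an event. Let $k$ observe $k'$, and let $\alpha$ be the first element of $A^{k'}_*$ in a fixed ordering of $A$. Both players eventually know $\alpha$ and $1_E$, and by (1) the action $\alpha$ is optimal for both. Hence
$$\mathbf E[1_Eu_*(q_\infty^k)]=\mathbf E[1_Eu(\omega,\alpha)]=\mathbf E[1_Eu_*(q^{k'}_\infty)].$$
By connectedness, this number is the same for all players. Applying (1) to $i$ and to $j$ shows that it equals both $\mathbf E[1_Eu(\omega,a)]$ and $\mathbf E[1_Eu(\omega,b)]$.

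Thus $a$ and $b$ are both optimal in the limit for every player, almost surely on $E$. Since $E\in\mathcal H^k_n$, it follows that
$$u(q^k_n,a)=u(q^k_n,b)\quad\text{almost surely on }E,\text{ for every }k.\tag{8}$$

Let $X$ be the set of pairs consisting of a signal profile $s$ of positive probability and a history of actions before stage $n$. Let $\pi$ assign to such a pair the probability of $s$, and let $\kappa^k$ be the private history of $k$.

The equilibrium law on $X$ is $\pi$ times a product of functions of the private histories. The indicator $1_E$ is a function of any one player's private history, so the conditional law $\mu$ given $E$ belongs to $\mathcal M$. By (8), $g(\mu,f_{ab})=0$.

The set $\mathcal M$ depends only on $\mathbf P$, $G$ and $n$. By Lemma 5.1 and Fubini's theorem, $u$ lies in a null set that depends only on these data and on $a,b$. The union of these sets over the countably many choices of $G,n,a,b$ is null. $\square$
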